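# Near-Optimal Simulation of the Tail of a Sum with Eventually Concave Hazard Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability $\alpha$ that a sum of $N$ independent positive random variables (RVs), not necessarily identically distributed, exceeds a threshold. For subexponential summands with eventually concave hazard functions, hazard rate twisting is logarithmically efficient, but it can require on the order of $(\log(1/\alpha))^N$ runs. We assume only that the hazard functions are concave beyond known points, and that the threshold is at least twice the sum of these points. We construct an unbiased estimator whose total work, set-up included, is polynomial in $N$ and $\log\log(1/\alpha)$ for a given accuracy and a given bound on the hazard functions at these points. For fixed $N$ and a fixed such bound, a relative error tending to zero is reached with
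$$
(2+o(1))\,N(N-1)\,\frac{\log\log(1/\alpha)}{\log\log\log(1/\alpha)}
$$
evaluations of the hazard functions and their inverses. In the worst case over the class, no algorithm can improve this count by more than an asymptotic factor of two, even for subexponential summands. Finally, for fixed distributions satisfying a growth condition met by the Log-normal and all heavy-tailed Weibull laws, a simpler estimator has vanishing relative error with $3N$ evaluations.

## I. Introduction

The aggregate interference in a wireless network is commonly modeled by a sum of independent Log-normal or Weibull RVs. The right tail of such a sum is rarely available in closed form, and naive Monte Carlo (MC) simulation needs on the order of $1/\alpha$ runs to estimate a probability $\alpha$. Importance Sampling (IS) lowers this cost by changing the sampling distribution.

For heavy tails, Juneja and Shahabuddin [2] introduced hazard rate twisting for independent and identically distributed (i.i.d.) summands. Ben Rached, Benkhelifa, Kammoun, Alouini and Tempone [1] chose the twisting parameter by a minmax rule. They proved logarithmic efficiency for non-identical subexponential summands with eventually concave hazard functions. The variance was later reduced by twisting only the heaviest summands [3], and logarithmic efficiency was extended to arbitrary sums in [4]. Semiparametric and state-dependent schemes were developed in [5] and [6].

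Stronger criteria have been met in several settings. The conditional MC estimator of Asmussen and Kroese [7] has vanishing relative error for regularly varying, Log-normal and sufficiently heavy Weibull i.i.d. summands [8]. Related estimators and refinements appear in [9], [10], and non-identical summands are treated in [11]. Blanchet and Li [12] obtained bounded relative error for every i.i.d. subexponential law. These results control the number of runs for fixed distributions as the threshold grows. A bound on the total work for general integer-valued summands was given by Li and Shi [13]. It is polynomial in $N$ and in the logarithm of the inverse of a lower bound on the probability.

In this paper, we show that the concavity assumption of [1] permits a total work that is *doubly* logarithmic in $1/\alpha$. We also determine the optimal worst-case number of function evaluations within a factor of two. To our knowledge, neither bound was known. Section II fixes the setting and lists the contributions. Section III constructs and analyzes the estimator. Section IV treats Weibull and Log-normal sums, and Section V proves the lower bound.

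## II. Mathematical Background

### A. Problem Setting

Let $X_1,\dots,X_N$, $N\ge2$, be independent positive RVs with densities and unbounded supports. For $\gamma>0$, the quantity of interest is
$$
\alpha=\mathbb P(X_1+\dots+X_N>\gamma).
$$
The hazard function of $X_i$ and its inverse are
$$
\Lambda_i(x)=-\log\mathbb P(X_i>x),\qquad q_i(t)=\inf\{x\ge0:\Lambda_i(x)>t\}.
$$
Note that $\Lambda_i(q_i(t))=t$ for $t\ge0$. The following is Assumption 1 of [1].

**Assumption 1.** Each $\Lambda_i$ is concave on some interval $[\eta_i,\infty)$, $\eta_i\ge0$.

After enlarging the $\eta_i$, we may suppose that $\Lambda_i(\eta_i)=b$ for a common $b\ge0$, which is given to the algorithm. A concave function tending to infinity is strictly increasing. Hence $q_i(b)=\eta_i$, and $q_i$ is convex and strictly increasing on $[b,\infty)$. We put $\eta=\sum_i\eta_i$. If all hazard functions are concave on $[0,\infty)$, we take $b=\eta=0$.

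An *evaluation* is the computation of one value $\Lambda_i(x)$ or $q_i(t)$. All other work is measured in *elementary operations*: exact real arithmetic, comparisons, integer parts, $\exp$, $\log$, and uniform random draws.

### B. Importance Sampling

As in the transform approach of [14], we write $X_i=q_i(E_i)$, where the $E_i$ are i.i.d. standard exponential RVs. Let $|t|=\sum_it_i$, and let $\nu$ be the law with density $e^{-|t|}$ on $\mathbb R_+^N$. Then
$$
\alpha=\nu(\mathcal A),\qquad \mathcal A=\Big\{t\in\mathbb R_+^N:\sum_iq_i(t_i)>\gamma\Big\}.
$$
An unbiased estimator $T$ is *logarithmically efficient* if $\log\mathbb E[T^2]/\log\alpha\to2$. This is the asymptotic optimality proved in [1]. It has *vanishing relative error* if $\operatorname{var}[T]/\alpha^2\to0$.

Hazard rate twisting with parameter $\theta\in[0,1)$ draws each $t_i$ from the exponential law of rate $1-\theta$ and returns
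$$
T=(1-\theta)^{-N}e^{-\theta|t|}\mathbf 1_{\mathcal A}(t).
$$
Let $m=\min_i\Lambda_i(\gamma)$. Keeping only the event $\{t_i>m\}$ for a minimizing index gives
$$
\mathbb E[T^2]\ \ge\ \frac{e^{-(1+\theta)m}}{(1-\theta^2)^N}\ \ge\ e^{-2m}\Big(\frac{em}{2N}\Big)^N .
$$
For i.i.d. subexponential summands, $\alpha\sim Ne^{-m}$. A fixed relative variance therefore requires at least a constant times $(\log(1/\alpha))^N$ runs, whatever the choice of $\theta$.

### C. Main Contributions

Define
$$
H=\log\big(2N(N+\log(1/\alpha))\big),\qquad Q(\alpha)=\frac{\log\log(1/\alpha)}{\log\log\log(1/\alpha)},
$$
the latter for small $\alpha$. Our results are the following.

- Under Assumption 1 alone, and for every $\gamma\ge2\eta$, relative variance $\varepsilon^2$ is reached with $O(N^2H+N^3b+N^2/\varepsilon^2)$ evaluations. For fixed $N$ and $b$, vanishing relative error is reached with $(2+o(1))N(N-1)Q(\alpha)$ evaluations (Theorem 1).
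- For fixed distributions such that $\Lambda_i(x)/x^\theta$ is eventually nonincreasing for some $\theta\in(0,1)$, vanishing relative error is reached with $3N$ evaluations (Theorem 2).
- An algorithm whose relative error vanishes uniformly over subexponential summands with concave hazard functions needs $(1-o(1))N(N-1)Q(\alpha)$ evaluations on some instances (Theorem 3).

Some of our tools are borrowed. Piecewise exponential envelopes are classical in rejection sampling [15]. Geometric grids give doubly logarithmic query bounds for one-dimensional log-concave sampling in [16]. Section III-B combines the union method of Karp, Luby and Madras [17] with Dyer's rounding technique [18]. The main new steps are the comparison in Lemma 2 and the construction in Section V.

## III. Proposed Piecewise Hazard Rate Twisting

Throughout this section, Assumption 1 holds and $\gamma\ge2\eta$.

### A. General Approach

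We enclose $\mathcal A$ in a set of comparable probability that is described by few values of the $q_i$. Let
$$
a=\min_i\Lambda_i(\gamma-\eta+\eta_i),\qquad u=\min\Big\{a+(N-1)b,\ \min_i\Lambda_i(\gamma)\Big\}.
$$
Then $b<a\le u$, and
$$
q_i(a)\le\gamma-\eta+\eta_i,\qquad q_i(u)\le\gamma,\qquad e^{-u}\le\alpha. \tag{1}
$$
The last inequality holds because the sum exceeds $\gamma$ on each of the events $\{X_i>\gamma\}$ and $\{X_i>\gamma-\eta+\eta_i,\ X_j>\eta_j\text{ for all }j\ne i\}$.

Fix $R\ge2$ and let $r=R^{1/(N-1)}$. We partition $[0,u)$ into *cells* $[v,v')$ as follows:

- $[0,b)$ is cut into $\lceil Nb\rceil$ equal cells;
- $[b,a)$ is cut at $b+r^l/N$ and $a-r^l/N$, for all integers $l\ge0$ with $r^l<N(a-b)$;
- $[a,u)$ is cut into $\lceil N(u-a)\rceil$ equal cells.

By construction, a cell longer than $1/N$ lies in $[b,a)$ and satisfies
$$
v'-b\le r(v-b),\qquad a-v\le r(a-v'). \tag{2}
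$$
The number $K$ of cells satisfies
$$
K\le \frac{2(N-1)\log^+(Na)}{\log R}+N^2b+5. \tag{3}
$$

Define $\tilde q_i$ on $[0,u]$ as follows. On a cell $[v,v')\subset[0,b)$, it is the constant $q_i(v')$. On $[b,u]$, it interpolates $q_i$ linearly between the endpoints of the cells. Thus $\tilde q_i$ is nondecreasing, $q_i\le\tilde q_i\le\gamma$, $\tilde q_i(b)=\eta_i$, and $\tilde q_i$ is convex on $[b,u]$.

Let $\kappa_i(s)$ be the slope of $\tilde q_i$ on the cell containing $s$, and set $\kappa_i(s)=+\infty$ for $s\ge u$. This function is nondecreasing, and it is positive exactly when $s\ge b$. Let $J(t)$ be the smallest index maximizing $\kappa_i(t_i)$. Finally, put
$$
\mathcal B=\Big\{t\in[0,u)^N:\sum_i\tilde q_i(t_i)>\gamma\Big\},\qquad \Omega=\mathcal B\cup\Big\{t\in\mathbb R_+^N:\max_it_i\ge u\Big\}.
$$
Since $q_i\le\tilde q_i$, we have $\mathcal A\subset\Omega$.

**Lemma 1.** *Let $t\in\mathcal B$, $J=J(t)$ and $w=\sum_{j\ne J}(t_j-b)^+$. Then $t_J\ge b$ and $t_J+w\ge a$. Moreover,*
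$$
\log(1/\alpha)-(N-1)b\ \le\ a\ \le\ 2\log(1/\alpha)+2N. \tag{4}
$$

*Proof.* Since $\sum_i\tilde q_i(t_i)>\eta$, some coordinate is at least $b$. The largest slope is therefore positive, and $t_J\ge b$.

For $j\ne J$, convexity and the choice of $J$ give $\tilde q_j(t_j)\le\eta_j+\kappa_J(t_J)(t_j-b)^+$. If $t_J+w<a$, then convexity of $\tilde q_J$ and (1) yield
$$
\gamma<\eta-\eta_J+\tilde q_J(t_J)+\kappa_J(t_J)w\le\eta-\eta_J+\tilde q_J(t_J+w)\le\eta-\eta_J+q_J(a)\le\gamma,
$$
a contradiction.

It follows that $|t|\ge a$ on all of $\Omega$. Markov's inequality for $e^{|t|/2}$ gives $\alpha\le2^Ne^{-a/2}$, which implies the upper bound in (4). The lower bound follows from (1). ∎

**Lemma 2.** *We have $\alpha\le\nu(\Omega)\le(eR+N)\alpha$.*

*Proof.* By (1), $\nu(\max_it_i\ge u)\le N\alpha$. It remains to show that $\nu(\mathcal B)\le eR\alpha$.

Let $\mathcal B_J=\{t\in\mathcal B:J(t)=J\}$. With $w$ as in Lemma 1, define $t'=\Psi_J(t)$ by
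$$
t'_j=t_j-\Big(1-\frac1r\Big)(t_j-b)^+\quad(j\ne J),\qquad t'_J=t_J+\Big(1-\frac1r\Big)w .
$$
This map is injective and piecewise affine, and it preserves $|t|$. With $J$ ordered last, its Jacobian matrix is triangular and has determinant at least $r^{-(N-1)}=1/R$. Hence
$$
\nu(\Psi_J(\mathcal B_J))\ge\nu(\mathcal B_J)/R. \tag{5}
$$
The map does not decrease the $J$th slope and does not increase any other slope. Thus $J(t')=J$, and the sets $\Psi_J(\mathcal B_J)$ are pairwise disjoint.

Fix $t\in\mathcal B_J$. Let $\ell_i$ be the affine function that agrees with $\tilde q_i$ on the cell $[v,v')$ containing $t_i$. Then
$$
\sum_i\ell_i(t'_i)=\sum_i\tilde q_i(t_i)+\Big(1-\frac1r\Big)\sum_{j\ne J}\big(\kappa_J(t_J)-\kappa_j(t_j)\big)(t_j-b)^+>\gamma. \tag{6}
$$
We claim that, for every $i$,
$$
q_i(t'_i+1/N)\ge\ell_i(t'_i). \tag{7}
$$
If $t'_i\notin[v,v')$, then $t_i,t'_i\ge b$. A convex function lies above the extension of its chord, so $q_i(t'_i)\ge\ell_i(t'_i)$ and (7) holds. If $t'_i\in[v,v')$ and $v'-v\le1/N$, then $q_i(t'_i+1/N)\ge q_i(v')\ge\ell_i(t'_i)$.

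No other case occurs, because a coordinate in a longer cell always leaves that cell. Indeed, for $i\ne J$, (2) gives
$$
t'_i-b=(t_i-b)/r<(v'-b)/r\le v-b.
$$
For $i=J$, Lemma 1 gives $w\ge a-t_J$, and so by (2),
$$
a-t'_J\le(a-t_J)/r\le(a-v)/r\le a-v'.
$$
This proves (7).

By (6) and (7), translation by $(1/N,\dots,1/N)$ sends the disjoint sets $\Psi_J(\mathcal B_J)$ into $\mathcal A$. This translation multiplies $\nu$-measure by $e^{-1}$. Summing (5) over $J$ gives $\alpha\ge\nu(\mathcal B)/(eR)$. ∎

### B. Generation of the Twisted Distribution

We now sample from $\Omega$ without further evaluations.

**Lemma 3.** *There is a function $g\ge0$, vanishing outside $\Omega$, such that $g(t)\ge e^{-|t|}$ almost everywhere on $\Omega$ and*
$$
W:=\int g\le eN(K+1)\,\nu(\Omega).
$$
*Given the $\tilde q_i$, one can compute $W$, compute a value $g(t)$, and draw from the density $g/W$, with a number of elementary operations polynomial in $N$ and $K$.*

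*Proof.* **Covering.** Fix an index $J$ and a cell in $[b,u)$. Let $\ell$ be the affine function agreeing with $\tilde q_J$ on this cell, and let $\kappa>0$ be its slope. For $j\ne J$, let $I_j=\{s\in[0,u):\kappa_j(s)\le\kappa\}$, a possibly empty initial interval of $[0,u)$. Put
$$
y=\gamma-\ell(b),\qquad Y=\sum_{j\ne J}\tilde q_j(t_j),\qquad h(Y)=b+\frac{(y-Y)^+}{\kappa},
$$
$$
\mathcal C=\{t:\ t_j\in I_j\text{ for all }j\ne J,\ \ t_J>h(Y)\}.
$$
The condition $t_J>h(Y)$ says that $t_J>b$ and $\ell(t_J)+Y>\gamma$. Since $\ell\le\tilde q_J$ on $[b,u]$, we have $\mathcal C\subset\Omega$ and $y\ge\gamma-\eta_J$.

Conversely, a point $t\in\mathcal B$ with $t_{J(t)}\ne b$ belongs to the set $\mathcal C$ built from $J(t)$ and the cell of $t_{J(t)}$. So these sets, at most $NK$ in number, cover $\mathcal B$ up to a null set.

**Twisting and rounding.** For one such set, define
$$
\omega(x)=e^{-(x-y)^+/\kappa},\qquad \psi_j(s)=e^{\tilde q_j(s)/\kappa-s}\,\mathbf 1_{I_j}(s).
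$$
On each cell in $I_j$, the function $\psi_j$ is an unnormalized hazard rate twist with parameter $\kappa_j/\kappa\le1$. In particular, $\psi_j$ is nonincreasing on $[b,\infty)$.

Let $\Delta=\gamma/(2N^2)$ and $\underline Y=\Delta\sum_{j\ne J}\lfloor\tilde q_j(t_j)/\Delta\rfloor$. Then $Y-\gamma/(2N)\le\underline Y\le Y$. Set
$$
g_{\mathcal C}(t)=e^{-|t|}\,\mathbf 1_{\mathcal C}(t)\,\frac{\omega(\underline Y)}{\omega(Y)}\ \ge\ e^{-|t|}\,\mathbf 1_{\mathcal C}(t).
$$
Integrating out $t_J$ gives
$$
\nu(\mathcal C)=e^{-b-y/\kappa}\!\int\omega(Y)\prod_{j\ne J}\psi_j(t_j)\,dt_j,\qquad
\int g_{\mathcal C}=e^{-b-y/\kappa}\!\int\omega(\underline Y)\prod_{j\ne J}\psi_j(t_j)\,dt_j. \tag{8}
$$

To compare these integrals, let $t''_j=t_j-(t_j-b)^+/N$, and let $Y''$ be the corresponding value of $Y$. Then $\psi_j(t''_j)\ge\psi_j(t_j)$ and
$$
\tilde q_j(t''_j)\le\tilde q_j(t_j)-\frac{\tilde q_j(t_j)-\eta_j}{N}.
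$$
This follows from convexity when $t_j\ge b$, and from $\tilde q_j(t_j)\le\eta_j$ otherwise.

If $Y<y$, then $Y''\le Y$ gives $\omega(Y'')=1$. If $Y\ge y$, then
$$
Y''\le Y-\frac{\gamma-\eta}{N}\le Y-\frac{\gamma}{2N}\le\underline Y .
$$
In both cases, $\omega(\underline Y)\le\omega(Y'')$. The map $(t_j)_{j\ne J}\mapsto(t''_j)_{j\ne J}$ is injective, with Jacobian at least $(1-1/N)^{N-1}\ge1/e$. A change of variables in (8) therefore gives $\int g_{\mathcal C}\le e\,\nu(\mathcal C)$.

Consequently,
$$
g(t)=\sum_{\mathcal C}g_{\mathcal C}(t)+e^{-|t|}\sum_{i=1}^N\mathbf 1_{\{t_i\ge u\}},\qquad t\in\mathbb R_+^N,
$$
has the stated support, lower bound and total mass.

**Sampling.** The integer $n_j=\lfloor\tilde q_j(t_j)/\Delta\rfloor$ lies in $\{0,\dots,2N^2\}$. The $\psi_j$-mass of each of its values is a sum of at most $K$ explicit integrals of exponentials. Convolve these $N-1$ sequences of masses, and weight the total $n=\sum_jn_j$ by $\omega(\Delta n)$. By (8), this computes $\int g_{\mathcal C}$.

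To draw from a normalized $g_{\mathcal C}$ of positive mass, first draw $n$ with these weights. Next draw the $n_j$ backwards, using the stored partial convolutions. Draw each $t_j$ given $n_j$ by inverting its piecewise exponential law. Finally, set $t_J=h(Y)+E$, with $E$ standard exponential.

Each of the last $N$ terms of $g$ has mass $e^{-u}$. It is sampled by adding $u$ to one coordinate of a draw from $\nu$. Choosing a term of $g$ in proportion to its mass completes the sampler. All tables have size polynomial in $N$ and $K$, and $g(t)$ is computed directly from its definition. ∎

**Algorithm 1** (inputs $\gamma$, $b$, $R$, $M$).

1. Compute the $\eta_i$, $a$ and $u$. Evaluate each $q_i$ at the $K+1$ endpoints of the cells.
2. Draw $3N(K+1)M$ independent points from $g/W$. Let $\hat\nu$ be the average of $We^{-|t|}/g(t)$ over these points.
3. Draw fresh points from $g/W$, accepting each with probability $e^{-|t|}/g(t)$, until $M$ have been accepted.
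4. Let $\hat p$ be the fraction of accepted points with $\sum_iq_i(t_i)>\gamma$. Return $\hat\alpha=\hat\nu\,\hat p$.

### C. Vanishing Relative Error Criterion

**Theorem 1.** *Suppose that Assumption 1 holds and $\gamma\ge2\eta$. For every $R\ge2$ and integer $M\ge1$, Algorithm 1 is unbiased and*
$$
\frac{\operatorname{var}[\hat\alpha]}{\alpha^2}\le\frac{2(eR+N)}{M}. \tag{9}
$$
*It makes at most*
$$
\frac{2N(N-1)H}{\log R}+N^3b+N(M+9) \tag{10}
$$
*evaluations. Its expected number of elementary operations is polynomial in $N$, $b$, $H$ and $M$. In particular:*

*(a) For $\varepsilon\in(0,1)$, relative variance at most $\varepsilon^2$ is reached with $O(N^2H+N^3b+N^2/\varepsilon^2)$ evaluations, where the constant is absolute.*

*(b) For fixed $N$ and $b$, the algorithm can choose $R$ and $M$ so that, as $\alpha\to0$, its relative error vanishes and it makes at most*
$$
(2+o(1))\,N(N-1)\,Q(\alpha)
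$$
*evaluations. Both limits are uniform over the distributions and over thresholds $\gamma\ge2\eta$.*

*Proof.* The terms averaged in Step 2 lie in $[0,W]$ almost surely and have mean $\nu(\Omega)$. Their second moment is thus at most $W\nu(\Omega)$. By Lemma 3, $\hat\nu$ has relative variance at most $1/M$.

The points accepted in Step 3 are i.i.d. with law $\nu(\cdot\mid\Omega)$. Hence $\hat p$ has mean $p=\alpha/\nu(\Omega)$ and relative variance $(1/p-1)/M$. Since $\hat\nu$ and $\hat p$ are independent, $\mathbb E[\hat\alpha]=\alpha$ and
$$
\frac{\operatorname{var}[\hat\alpha]}{\alpha^2}\le\Big(1+\frac1M\Big)\Big(1+\frac{1/p-1}{M}\Big)-1\le\frac{2}{pM}.
$$
Lemma 2 now gives (9).

Step 1 makes at most $3N+N(K+1)$ evaluations, and Step 4 makes $NM$. By (4), $\log^+(Na)\le H$, so (3) gives (10). An acceptance in Step 3 takes on average $W/\nu(\Omega)\le eN(K+1)$ draws. Together with Lemma 3, this bounds the elementary operations.

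For (a), take $R=2$ and $M=\lceil2(2e+N)/\varepsilon^2\rceil$.

For (b), note that $a$ is computed before $R$ and $M$ are needed. Put $L=\log a$. By (4), both $L$ and $H$ equal $\log\log(1/\alpha)+O(1)$, with constants depending only on $N$ and $b$. For large $a$, take
$$
R=\frac{L}{(\log L)^3},\qquad M=\Big\lceil \frac{L}{(\log L)^2}\Big\rceil .
$$
Then (9) is $O(1/\log L)$, and (10) is $(2+o(1))N(N-1)L/\log L$. ∎

**Remark 1.** For fixed distributions, $\gamma\ge2\eta$ holds at all large thresholds. Theorem 1 therefore covers every sum treated in [1, Theorem 1], and it does not require subexponentiality.

**Remark 2.** Repeating Step 3 until an accepted point lies in $\mathcal A$ gives an exact draw $(q_i(t_i))_i$ of the summands conditioned on the rare event. By Lemma 2, each such draw takes on average at most $N(eR+N)$ evaluations after Step 1.

## IV. Applications

### A. Fixed Distributions with a Growth Condition

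Theorem 1 is uniform over the distributions. When they are fixed and satisfy the next condition, a constant twisting parameter suffices.

**Assumption 2.** There are $\theta\in(0,1)$ and $x_0>0$ such that each $\Lambda_i(x)/x^\theta$ is nonincreasing on $[x_0,\infty)$.

We follow the conditioning idea of [7], [11] and separate the leading term, in the spirit of [9], [10]. The summands are ranked by $\Lambda_i(X_i)$ instead of $X_i$. For i.i.d. summands from standard families, conclusions of the following type are known [8]–[10].

Draw $t_1,\dots,t_N$ independently from the exponential law of rate $1-\theta$. For each $J$, put
$$
w_J=\sum_{j\ne J}t_j,\qquad Y_J=\sum_{j\ne J}q_j(t_j),\qquad V_J=(1-\theta)^{1-N}e^{-\theta w_J},
$$
$$
s_J=\max\Big\{\max_{j\ne J}t_j,\ \Lambda_J(\gamma-Y_J)\Big\},
$$
where $\Lambda_J=0$ on $(-\infty,0]$. The estimator is
$$
Z=\sum_{J=1}^N\Big[e^{-\Lambda_J(\gamma)}+V_J\big(e^{-s_J}-e^{-\Lambda_J(\gamma)}\big)\Big].
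$$

**Theorem 2.** *The estimator $Z$ is unbiased and uses $3N$ evaluations. For fixed $N$ and fixed distributions satisfying Assumption 2, $\operatorname{var}[Z]/\alpha^2\to0$ as $\gamma\to\infty$.*

*Proof.* Under $\nu$, $e^{-s_J}$ is the conditional probability, given $(t_j)_{j\ne J}$, that $t\in\mathcal A$ and $t_J$ is the largest coordinate. The factor $V_J$ is the likelihood ratio of $(t_j)_{j\ne J}$ and has mean one. Ties have probability zero, so $\mathbb E[Z]=\alpha$.

Let $m=\min_i\Lambda_i(\gamma)$, so that $e^{-m}\le\alpha$. We claim that, for all large $\gamma$ and all $t$,
$$
s_J+\theta w_J\ge m-1. \tag{11}
$$
We may suppose that $s_J<m$. Put $x_j=q_j(t_j)$ for $j\ne J$, and $x_J=\gamma-Y_J$. These numbers sum to $\gamma$. Each is smaller than $\gamma$, because $\Lambda_i(x_i)\le s_J<m$.

Assumption 2 gives $x_i\le x_0+\gamma(\Lambda_i(x_i)/m)^{1/\theta}$. Summing over $i$ and using $t_j\le s_J$, we get
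$$
1-\frac{Nx_0}{\gamma}\le m^{-1/\theta}\,s_J^{1/\theta-1}(s_J+w_J).
$$
For $\gamma>Nx_0$, raise this to the power $\theta$ and apply the weighted arithmetic-geometric mean inequality:
$$
m\Big(1-\frac{Nx_0}{\gamma}\Big)\le s_J^{1-\theta}(s_J+w_J)^\theta\le s_J+\theta w_J .
$$
Since $m=O(\gamma^\theta)$, (11) follows.

By (11), the variables $D_J=V_J(e^{-s_J}-e^{-\Lambda_J(\gamma)})/\alpha$ satisfy $|D_J|\le e(1-\theta)^{1-N}$ for large $\gamma$. Now fix $t$. For large $\gamma$ we have $s_J=\Lambda_J(\gamma-Y_J)$, and Assumption 2 gives
$$
0\le\Lambda_J(\gamma)-s_J\le\Lambda_J(\gamma)\,Y_J/\gamma\longrightarrow0 .
$$
Hence $D_J\to0$ pointwise. The law of $t$ does not depend on $\gamma$, so bounded convergence gives $\operatorname{var}[Z]/\alpha^2\le\mathbb E[(\sum_JD_J)^2]\to0$. ∎

### B. Weibull Distribution

Let $\Lambda_i(x)=(x/\beta_i)^{k_i}$ with $0<k_i\le1$. Then $b=\eta=0$. At every threshold, Theorem 1(a) uses $O(N^2H+N^2/\varepsilon^2)$ evaluations, with a constant independent of all shapes and scales. If all $k_i<1$, Theorem 2 also applies, with $\theta=\max_ik_i$.

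### C. Log-Normal Distribution

Let $\log X_i$ be Gaussian with mean $\mu_i$ and standard deviation $\sigma_i$. Write $z=(\log x-\mu_i)/\sigma_i$, and let $\chi$ be the standard Gaussian hazard rate. The hazard rate of $X_i$ is $\lambda_i(x)=\chi(z)/(\sigma_ix)$, so
$$
\frac{d}{dz}\log\lambda_i=\chi(z)-z-\sigma_i .
$$
The Gaussian mean residual life $\chi(z)-z$ decreases to zero and equals $\sqrt{2/\pi}$ at $z=0$. Assumption 1 therefore holds, with $b$ depending only on $\min_i\sigma_i$. If all standard deviations are at least $3.5$ dB, one may take $b=\log2$, and Theorem 1 covers every $\gamma\ge2\sum_ie^{\mu_i}$.

Moreover, $x\lambda_i(x)/\Lambda_i(x)\to0$, so Assumption 2 holds for every $\theta\in(0,1)$. Both theorems thus apply to sums that mix Log-normal and heavy-tailed Weibull terms.

## V. Near-Optimality of the Proposed Approach

Let $\mathcal P_N$ be the class of instances $(X_1,\dots,X_N,\gamma)$ in which every $\Lambda_i$ is concave on $[0,\infty)$ and every tail is regularly varying, hence subexponential. These instances satisfy the hypotheses of [1], and those of Theorem 1 with $b=0$.

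An algorithm is given $N$ and $\gamma$, and learns about the distributions through evaluations. It may be randomized, adaptive and biased, and its other work is free. We also let it evaluate hazard rates, taken as right derivatives of the $\Lambda_i$.

**Theorem 3.** *Fix $N\ge2$ and $\delta\in(0,1/2)$. There is a family of i.i.d. instances in $\mathcal P_N$, with $\alpha\to0$, having the following property. Suppose that an algorithm satisfies $\mathbb P(|\hat\alpha-\alpha|>\alpha/2)\le\delta$ on every instance of $\mathcal P_N$ with sufficiently small $\alpha$. Then its expected number of evaluations on this family is at least*
$$
(1-2\delta-o(1))\,N(N-1)\,Q(\alpha).
$$

*Proof.* Put $n=N-1$. Let $A\to\infty$, and write $L=\log A$. If $w$ is a sum of $n$ independent standard exponential RVs, then for $x\ge0$,
$$
\frac{x^{n-1}}{(n-1)!}\,e^{-x}\le\mathbb P(w>x)\le(1+x)^{n-1}e^{-x}. \tag{12}
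$$

**The base instance.** Take $\gamma=A-1+n\log A$, and let every $q_i$ equal
$$
q(t)=\begin{cases}t+n\log\dfrac{A}{A-t},&0\le t\le A-1,\\[2mm] \gamma+N\,(e^{t-A+1}-1),&t\ge A-1.\end{cases}
$$
This function is convex, $q(0)=0$, and $q(t)\ge t$. The corresponding tail is regularly varying with index $-1$, so the instance belongs to $\mathcal P_N$. For $1\le z\le A$,
$$
q(A-z)=\gamma+1-z-n\log z. \tag{13}
$$
We claim that its probability $\alpha_0$ satisfies, for large $A$,
$$
e^{1-A}\le\alpha_0\le C_N\,L\,e^{-A}, \tag{14}
$$
where $C_N$ depends only on $N$.

The lower bound comes from the event $\{t_1>A-1\}$. For the upper bound, first discard $\{\max_it_i>A-1\}$ and $\{|t|>3A/2\}$. Their probabilities are at most $Ne^{1-A}$ and $4^Ne^{-9A/8}$, the latter by Markov's inequality for $e^{3|t|/4}$.

At a remaining point of $\mathcal A$, let $t_J=A-z$ be the largest coordinate, and let $w=\sum_{j\ne J}t_j$. Every other coordinate is at most $3A/4$, so $q(t_j)\le t_j+n\log4$. By (13), $w>z+n\log z-c$, where $c=1+n^2\log4$. By (12), these points have total probability at most
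$$
N\int_1^Ae^{z-A}\,(1+z+n\log z)^{n-1}e^{c-z}z^{-n}\,dz\le Ne^c(n+2)^{n-1}Le^{-A}.
$$
This proves (14). In particular, $Q(\alpha_0)\sim L/\log L$.

**The alternatives.** Let
$$
\rho=L^{1/n}(\log L)^2,\qquad d=\lfloor L/\log\rho\rfloor\sim nL/\log L .
$$
For $1\le i\le N$ and $0\le l<d$, put $z_0=\rho^l$ and $z_1=\rho^{l+1}\le A$. Form an alternative instance by replacing $q_i$ with its chord on $[A-z_1,A-z_0]$. Convexity and the far tail are preserved, so all $Nd$ alternatives belong to $\mathcal P_N$. Each has $a=A-1$. By (4), their probabilities tend to zero uniformly.

For $z_0\le z\le z_1/\log\rho$, we have $(z-z_0)/(z_1-z_0)\le z/z_1\le1/\log\rho$. The modified function therefore satisfies
$$
q_i(A-z)=\gamma+1-z-n\log z_0-n\,\frac{z-z_0}{z_1-z_0}\log\rho\ \ge\ \gamma-z-n\log z_0-n .
$$
Since $q_j(t_j)\ge t_j$, the rare event occurs whenever $t_i=A-z$ with $z$ in this range and $\sum_{j\ne i}t_j>z+n\log z_0+n$. By (12), the probability $\alpha_1$ of the alternative satisfies
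$$
\alpha_1\ge\frac{e^{-A-n}}{z_0^{\,n}}\int_{z_0}^{z_1/\log\rho}\frac{z^{n-1}}{(n-1)!}\,dz=\frac{e^{-A-n}}{n!}\Big[\Big(\frac{\rho}{\log\rho}\Big)^n-1\Big].
$$
Here $(\rho/\log\rho)^n\sim L(n\log L)^n$. By (14), every alternative has $\alpha_1>3\alpha_0$ once $A$ is large.

**Counting evaluations.** An alternative changes $q_i$ only on $(A-z_1,A-z_0)$. It changes $\Lambda_i$ and its right derivative only on $[q(A-z_1),q(A-z_0))$. For each $i$, the intervals belonging to different $l$ are disjoint. One evaluation thus distinguishes the base instance from at most one alternative.

Let $\tau$ be the expected number of evaluations on the base instance. Some alternative is distinguished during this run with probability at most $\tau/(Nd)$. Run the algorithm on the base instance and on this alternative with the same random numbers. The two runs agree unless a distinguishing evaluation is made.

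With probability at least $1-\delta-\tau/(Nd)$, the output on the alternative is therefore at most $3\alpha_0/2<\alpha_1/2$. By hypothesis, this probability is at most $\delta$. Hence
$$
\tau\ge(1-2\delta)Nd=(1-2\delta-o(1))\,N(N-1)\,Q(\alpha_0).\qquad∎
$$

**Remark 3.** If the relative error of an algorithm vanishes uniformly over $\mathcal P_N$, then Theorem 3 applies for every $\delta\in(0,1/2)$, with the same family. The count in Theorem 1(b) is then optimal within an asymptotic factor of two. The hard distributions change with the threshold, so there is no conflict with bounded-cost results for fixed distributions, such as Theorem 2.

## VI. Conclusion

For independent positive summands with eventually concave hazard functions and thresholds $\gamma\ge2\eta$, we constructed an unbiased estimator whose work is polynomial in $N$, $b$, $\log\log(1/\alpha)$ and the inverse accuracy. For fixed $N$ and concave hazard functions, the worst-case number of evaluations needed for uniformly vanishing relative error lies between $(1-o(1))N(N-1)Q(\alpha)$ and $(2+o(1))N(N-1)Q(\alpha)$. The exact constant is not determined here. We have not optimized the degree of the polynomial bound on elementary operations, and we report no numerical experiments.
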